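# Optimal rates for mean-field min-max problems with a smooth dual mirror map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lascu, Majka and Szpruch analyse mirror descent-ascent (MDA) for convex-concave games over probability measures without assuming any smoothness of the coupling between the players. They obtain the rate $N^{-1/2}$ for simultaneous updates, and $N^{-2/3}$ for alternating updates when the conjugate of the mirror map has a bounded third derivative. We determine the best rate of any deterministic first-order method under assumptions of this kind. If the conjugate, taken over the feasible set, has a bounded derivative of order $k\ge2$, the optimal worst-case rate is exactly $N^{-(1-1/k)}$. Mirror Prox attains it for nonlinear payoffs, and the lower bound holds for bilinear payoffs in one fixed geometry. Hence both MDA schemes are optimal under their respective assumptions, every further derivative improves the exponent, and the rate $N^{-1}$, which those authors left open for Mirror Prox, is unattainable in this generality.

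## 1 Introduction

Fast rates for convex-concave games usually require each player's gradient to depend regularly on the opponent's strategy. The analysis of mean-field games by Lascu, Majka and Szpruch [10] is unusual in this respect. Its payoffs have bounded flat derivatives and are relatively smooth in each variable separately, and nothing is assumed about the mixed derivative. Simultaneous MDA converges at rate $N^{-1/2}$. Alternating MDA reaches $N^{-2/3}$, using a bound on the third derivative of the conjugate $h^*$ of the mirror map.

That bound enters their proof only to estimate a Bregman commutator, so it looks like a requirement of one particular algorithm. Since the mirror map is known in advance, it is not evident that its higher derivatives should affect how many queries are needed to solve an unknown game. We ask:

> *What is the best rate that a first-order method can guarantee for these payoffs when $h^*$ has a bounded derivative of order $k$?*

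The answer is $N^{-(1-1/k)}$ for every integer $k\ge 2$. The two rates of [10] are the first two members of this family.

### 1.1 Notation and setup

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set. We pair $C_b(\mathcal X)$ with the finite signed measures by $\langle f,m\rangle=\int f\,dm$, and write $\|m\|=|m|(\mathcal X)$.

**Definition 1.1 (Geometry).** A *geometry* $(\mathcal C,h)$ consists of a nonempty, convex, narrowly compact set $\mathcal C\subseteq\mathcal P(\mathcal X)$ and a bounded, convex, narrowly lower semicontinuous function $h:\mathcal C\to\mathbb R$. For $f\in C_b(\mathcal X)$, put
$$h^*(f)=\max_{\nu\in\mathcal C}\{\langle f,\nu\rangle-h(\nu)\},\qquad D_h(\nu|f)=h(\nu)+h^*(f)-\langle f,\nu\rangle\ge0 .$$
We let $\Delta>0$ denote an upper bound for $2(\sup h-\inf h)$.

**Definition 1.2 (Order).** Let $k\ge2$ be an integer. A geometry has *order $k$ with constant $M>0$* if, for all $f,e\in C_b(\mathcal X)$, the function $t\mapsto h^*(f+te)$ is $C^{k-1}$ and its $(k-1)$-th derivative is $M\|e\|_\infty^k$-Lipschitz.

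A bounded $k$-th Fréchet derivative implies this condition. Under it, the maximizer defining $h^*(f)$ is unique. We call it $Q(f)$, and $\frac{d}{dt}h^*(f+te)=\langle e,Q(f+te)\rangle$.

The geometry is *regular* if every $f$ is a flat derivative of $h$ at $Q(f)$, that is,
$$D_h\big((1-t)Q(f)+t\nu\,\big|\,f\big)=o(t)\quad\text{as }t\downarrow0,\quad\text{for all }\nu\in\mathcal C.$$
In that case $D_h(\nu|f)$ is the usual Bregman divergence $D_h(\nu,Q(f))$.

We consider the game $\min_{\nu\in\mathcal C}\max_{\mu\in\mathcal C}F(\nu,\mu)$ and its Nikaidô–Isoda error
$$\operatorname{NI}(\nu,\mu)=\sup_{\mu'\in\mathcal C}F(\nu,\mu')-\inf_{\nu'\in\mathcal C}F(\nu',\mu).$$
The flat derivatives of $F$ in its two arguments are denoted by $\partial_1F(\nu,\mu),\partial_2F(\nu,\mu)\in C_b(\mathcal X)$. We write
$$D_{F(\cdot,\mu)}(\nu',\nu)=F(\nu',\mu)-F(\nu,\mu)-\langle\partial_1F(\nu,\mu),\nu'-\nu\rangle,$$
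and define $D_{F(\nu,\cdot)}$ in the same way.

### 1.2 Mirror Prox and first-order methods

**Algorithm 1 (Mirror Prox in dual form).** Fix $\tau>0$ and set $f^0=g^0=0$. For each index $s$, write $\nu^s=Q(f^s)$ and $\mu^s=Q(g^s)$. For $n=0,\dots,N-1$, set
$$\begin{aligned}
f^{n+1/2}&=f^n-\tau\,\partial_1F(\nu^n,\mu^n),& g^{n+1/2}&=g^n+\tau\,\partial_2F(\nu^n,\mu^n),\\
f^{n+1}&=f^n-\tau\,\partial_1F(\nu^{n+1/2},\mu^{n+1/2}),& g^{n+1}&=g^n+\tau\,\partial_2F(\nu^{n+1/2},\mu^{n+1/2}).
\end{aligned}$$
Output $(\bar\nu^N,\bar\mu^N)=\frac1N\sum_{n<N}(\nu^{n+1/2},\mu^{n+1/2})$.

In a regular geometry this is Nemirovski's Mirror Prox [13]. In general it is a lazy variant, close to dual extrapolation [15].

Our lower bounds concern all *deterministic first-order methods with $N$ queries*. Such a method knows $(\mathcal C,h)$ and has unlimited computing power. It adaptively chooses $N$ pairs in $\mathcal C\times\mathcal C$, receives the value of $F$ and both flat derivatives at each, and outputs any pair in $\mathcal C\times\mathcal C$.

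### 1.3 Our contribution

- In every geometry of order $k$, Algorithm 1 has error $\mathcal O(N^{-(1-1/k)})$ under the payoff assumptions of [10] (Theorem 2.4). For $k\ge4$ this improves on $N^{-2/3}$. The key step shows that smoothness of $h^*$ forces a Hölder-type bound on the coupling in $F$.
- For each $k$ there is one regular geometry of order $k$ in which no deterministic first-order method does better, at any horizon (Theorem 3.1). The dependence of the leading term on all constants is also sharp (Proposition 3.2).
- It is essential to take the conjugate over the feasible set. For the relative entropy itself, a convex constraint can make $N^{-1/2}$ the optimal rate, even if all feasible densities lie in $[\frac12,\frac32]$ (Theorem 3.4).

### 1.4 Motivating examples

**Entropy on a finite simplex.** Here $h^*$ is a log-partition function. Its derivatives along lines are cumulants of bounded random variables, so the geometry has every order.

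**Constrained mixed strategies.** If $\mathcal X$ is infinite, a function that is strongly convex in total variation cannot be bounded on $\mathcal P(\mathcal X)$. To see this, split a uniform measure on $2^n$ points into halves $n$ times. A finite $\Delta$ therefore requires a constraint, such as a bound on densities or moments. Strong convexity gives order 2 under any constraint, but higher orders depend on how $h$ fits the feasible set.

### 1.5 Related works

**Alternating methods.** The rate $N^{-2/3}$ for alternating mirror descent in finite-dimensional bilinear games is due to Wibisono, Tao and Piliouras [20]. Katona, Wang and Wibisono [8] use higher derivatives of the conjugate to obtain $N^{-4/5}$, and conjecture further improvements. Their work is the closest precedent for a family of rates indexed by $k$. Their coupling is Lipschitz, however, so Mirror Prox already gives $N^{-1}$, and their rates describe one algorithm rather than the problem class. Recent results include $\mathcal O(N^{-1})$ for alternating gradient descent-ascent in matrix games [12], and $\mathcal O(d\log N/N)$ for bounded convex-concave games in dimension $d$ [18]. These depend on the payoff matrix or on the dimension.

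**Mirror Prox.** The standard analyses assume that the full gradient field is Lipschitz [13], Hölder continuous [17], or relatively Lipschitz [2]. Versions for measures appear in [4, 6]. All of these constrain the coupling. Whether separate relative smoothness suffices for the rate $N^{-1}$ is raised in [10, Appendix I].

**Lower bounds.** We use the resisting oracle of [14] with a bidiagonal chain, as in [9, 16]. Restricted to one finite block, our argument gives a logarithmic query bound for matrix games at constant accuracy. Tsuchiya [19] has a tight bound in that regime, and we claim no novelty for this special case. For minimization under relative smoothness, the optimality of mirror descent among Bregman methods is shown in [3].

**Borrowed techniques.** Deriving joint regularity from separate regularity goes back to Bernstein; see [7]. Our dyadic summation is that of Marchaud's inequality [11]. The mirror map in Theorem 3.1 is a dilated entropy in the sense of [5], and its proof uses the extreme-point argument familiar from [1].

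## 2 Convergence of Mirror Prox

We make three assumptions on the payoff.

**Assumption 2.1 (Convexity-concavity).** For all $\nu,\mu\in\mathcal C$, we have $D_{F(\cdot,\mu)}\ge0$ and $D_{F(\nu,\cdot)}\le0$.

**Assumption 2.2 (Bounded flat derivatives).** There is $G>0$ with $\|\partial_iF(\nu,\mu)\|_\infty\le G$ for $i=1,2$ and all $\nu,\mu\in\mathcal C$.

**Assumption 2.3 (Separate relative smoothness).** There is $L\ge0$ such that, for all $\nu,\mu\in\mathcal C$ and $f\in C_b(\mathcal X)$,
$$D_{F(\cdot,\mu)}(\nu,Q(f))\le L\,D_h(\nu|f),\qquad -D_{F(\nu,\cdot)}(\mu,Q(f))\le L\,D_h(\mu|f).$$

If $h$ is flat differentiable, optimality of $Q(f)$ gives $D_h(\nu,Q(f))\le D_h(\nu|f)$. Thus Assumption 2.3 follows from the relative smoothness assumed in [10].

**Theorem 2.4 (Convergence of Algorithm 1).** For each $k\ge2$ there are constants $c_0,c_1$, depending only on $k$, with the following property. Let the geometry have order $k$ with constant $M$, and let Assumptions 2.1–2.3 hold. Put $J=\lceil\log_2(2N)\rceil$ and
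$$\tau^{-1}=G\,(MN/\Delta)^{1/k}+c_0LJ .$$
Then
$$\operatorname{NI}(\bar\nu^N,\bar\mu^N)\le c_1GM^{1/k}\Big(\frac\Delta N\Big)^{1-1/k}+\frac{c_0L\Delta J}{N}+\frac{2G}{N^2}.$$

The proof also allows the two players to use different geometries with the same constants. It rests on the following estimate, which replaces a Lipschitz assumption on the coupling.

**Lemma 2.5 (Mixed differences).** Under the assumptions of Theorem 2.4, there is $a\ge1$, depending only on $k$, such that the following holds. Let $\bar\nu=Q(f)$, $\bar\mu=Q(g)$ and $d>0$. If $D_h(\nu|f)\le d$ and $D_h(\mu|g)\le d$, then for every integer $J\ge1$,
$$|F(\nu,\mu)-F(\nu,\bar\mu)-F(\bar\nu,\mu)+F(\bar\nu,\bar\mu)|\le a\big(GM^{1/k}d^{1-1/k}+LJd\big)+4^{1-J}G .$$

### 2.1 Sketch of proof of Theorem 2.4

By separate smoothness, doubling both increments multiplies a mixed difference by approximately four. Since mixed differences are bounded, repeated doubling would show that small increments have small mixed differences. The difficulty is that a doubled increment may leave $\mathcal C$, or may have a much larger divergence.

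Smoothness of $h^*$ repairs this. Along a line, the second derivative of $h^*$ is nonnegative and close to a polynomial, so its maximum is controlled by its average. By duality, an increment with divergence at most $d$ can be dilated by $\lambda$ at divergence $\mathcal O(\lambda^2d)$, up to an error $\mathcal O((\lambda^2d)^{1-1/k})$ in total variation. Assumption 2.2 controls the effect of this error, and summing over dyadic $\lambda$ gives Lemma 2.5.

Each step of Mirror Prox then loses about $\sup_d(\tau d^{1-1/k}-d)\asymp\tau^k$. Balancing $1/(N\tau)$ against $\tau^{k-1}$ gives the rate. The full proof is in Appendix A.1.

## 3 Lower bounds for first-order methods

All hard payoffs below are bilinear. They therefore satisfy Assumption 2.1, and Assumption 2.3 with $L=0$.

**Theorem 3.1 (Optimality of the exponent).** For each $k\ge2$ there is a regular geometry of order $k$ on $\mathcal X=\{0,1,2,\dots\}$, with $0\le h\le4$ and $h$ strongly convex in total variation, that has the following property. For every $G>0$, every $N\ge1$ and every deterministic first-order method with $N$ queries, there is a bilinear $F$ satisfying Assumption 2.2 for which the output has
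$$\operatorname{NI}\ge \frac{G}{20}\,N^{-(1-1/k)} .$$

Algorithm 1 uses two queries per iteration. In this geometry the minimax error is therefore $\Theta(N^{-(1-1/k)})$ for all fixed $G>0$ and $L\ge0$.

**Proposition 3.2 (Optimality of the constants).** For all $k\ge2$, $M,\Delta,G>0$ and $N\ge1$, there is a geometry on a finite set, with real-analytic $h^*$ and with these parameters, in which every deterministic first-order method with $N$ queries has worst-case error at least
$$c\,G\min\{1,\;M^{1/k}(\Delta/N)^{1-1/k}\}.$$
Here $c>0$ depends only on $k$.

**Remark 3.3 (Both MDA schemes are optimal).** Theorem 2.5 of [10] gives $\mathcal O(N^{-1/2})$ for simultaneous MDA with a strongly convex mirror map. Theorem 3.5 there gives $\mathcal O(N^{-2/3})$ for alternating MDA, adding relative smoothness and a bounded third derivative of $h^*$. Their proofs differentiate $h$ only at the iterates and $h^*$ only along segments, so they apply to regular geometries of orders 2 and 3, respectively. By Theorem 3.1, no deterministic first-order method improves either exponent. In particular, Mirror Prox does not have rate $N^{-1}$ under these assumptions.

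**Theorem 3.4 (Constrained entropy).** There are a compact set $\mathcal X\subset[0,1]$, with normalized Lebesgue measure $\pi$, and a convex, narrowly compact set
$$\pi\in\mathcal C\subseteq\{\nu\in\mathcal P(\mathcal X):\tfrac12\pi\le\nu\le\tfrac32\pi\}$$
with the following property. For every $G>0$, every $N\ge1$ and every deterministic first-order method with $N$ queries, there is an antisymmetric bilinear $F$ satisfying Assumption 2.2 for which the output has
$$\operatorname{NI}\ge \frac{G}{500\sqrt N}.$$

**Remark 3.5 (Active constraints).** On this set, let $h$ be the relative entropy or the $\chi^2$-divergence with respect to $\pi$. If $h^*$ is computed without the constraint $\mathcal C$, then all constants in the hypotheses of [10, Theorem 3.5] are bounded independently of $N$. For a given $N$, our proof needs only a polytope of continuous densities, so the continuity requirements of [10] can be met as well.

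The proof of that theorem uses the dual form of the updates. This form is derived in [10, Proposition B.4] when the relative subdifferential of $h$ at the iterates is a singleton up to constants. Theorem 3.4 shows that this condition cannot simply be dropped, whichever method is used.

Together with Theorem 2.4, it also shows that this $\mathcal C$ admits no mirror map of order 3 at all. This is a convex counterpart of classical obstructions to smooth approximation in Hilbert space [21].

**Remark 3.6 (Scope).** As in [10], Assumption 2.2 is imposed on feasible pairs only. The kernels of the hard payoffs are bounded, but not uniformly in $N$; a uniform bound would make the coupling Lipschitz. The lower bounds concern the worst geometry of a given order, and particular geometries can be easier. We do not treat randomized methods.

### 3.1 Sketch of proof of Theorems 3.1 and 3.4

The adversary reveals one test function per query and chooses it to annihilate all queries so far. The payoff links each test function to the next. Suppose that, for every feasible measure, the sequence of integrals of these functions has variation $\mathcal O(\beta)$. Then the flat derivatives stay bounded however long the chain is, and a method that has not reached the end has error of order $\beta$.

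A chain of length $N$ fits into a block of $e^{\mathcal O(N)}$ points with total mass $\beta$. The entropy of the conditional law on this block, multiplied by $1/N$, has bounded range. Its conjugate has $k$-th derivative of order $\beta^kN^{k-1}$, which allows $\beta=N^{-(1-1/k)}$. A nested entropy combines the blocks for all $N$ into one geometry without loss. For Theorem 3.4 we replace blocks by trees of slightly biased coins, which allows $\beta\asymp N^{-1/2}$.

# Appendix

Appendix A proves the main results from Lemma 2.5 and two auxiliary lemmas. Appendix B proves these three lemmas.

## A Proofs of the main results

### A.1 Proof of Theorem 2.4

The dual Bregman divergence has three equivalent expressions:
$$\psi_f(e):=h^*(f+e)-h^*(f)-\langle e,Q(f)\rangle=D_h(Q(f)|f+e)=\max_{\nu\in\mathcal C}\{\langle e,\nu-Q(f)\rangle-D_h(\nu|f)\}.\tag{1}$$

**Lemma A.1.** In a geometry of order $k$ there is $\kappa\ge1$, depending only on $k$, such that for all $f,e\in C_b(\mathcal X)$ and $t\in[0,1]$,
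$$\psi_f(te)\le\kappa t^2\big(\psi_f(e)+M\|e\|_\infty^k\big),\tag{2}$$
$$D_h(Q(f+e)|f)\le\kappa\big(D_h(Q(f)|f+e)+M\|e\|_\infty^k\big).\tag{3}$$
Moreover, $h$ is strongly convex in total variation.

*Proof of Theorem 2.4.* Expanding the definitions gives, for $u\in\mathcal C$,
$$\langle f-\tilde f,Q(\tilde f)-u\rangle=D_h(u|f)-D_h(u|\tilde f)-D_h(Q(\tilde f)|f).\tag{4}$$

Fix $n$. Denote the iterates at times $n$, $n+\frac12$ and $n+1$ by unprimed, primed and doubly primed letters. For $u,v\in\mathcal C$, put
$$\begin{aligned}
\Phi_n&=D_h(u|f^n)+D_h(v|g^n),\\
d_n&=D_h(\nu'|f)+D_h(\nu''|f')+D_h(\mu'|g)+D_h(\mu''|g'),\\
I_1&=\langle\partial_1F(\nu',\mu')-\partial_1F(\nu,\mu),\nu'-\nu''\rangle,\\
I_2&=-\langle\partial_2F(\nu',\mu')-\partial_2F(\nu,\mu),\mu'-\mu''\rangle .
\end{aligned}$$
Apply (4) with $\tilde f=f''$, and again with $\tilde f=f'$ and $\nu''$ in place of $u$. Do the same for the second player and add the four identities. Assumption 2.1 then gives
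$$\tau\big(F(\nu',v)-F(u,\mu')\big)\le\Phi_n-\Phi_{n+1}-d_n+\tau(I_1+I_2).\tag{5}$$

By Assumptions 2.1 and 2.3,
$$\begin{aligned}
\langle\partial_1F(\nu',\mu'),\nu'-\nu''\rangle&\le F(\nu',\mu')-F(\nu'',\mu')+LD_h(\nu''|f'),\\
\langle\partial_1F(\nu,\mu),\nu''-\nu'\rangle&\le F(\nu'',\mu)-F(\nu',\mu)+LD_h(\nu'|f).
\end{aligned}$$
For the second line, write $\nu''-\nu'=(\nu''-\nu)-(\nu'-\nu)$. The left-hand sides sum to $I_1$. The four values of $F$ form the mixed difference at $(\nu'',\mu)$ with base point $(\nu',\mu')$.

Put $b=M(\tau G)^k$ and $s=d_n+b$. Since $\|g-g'\|_\infty\le\tau G$, inequality (3) gives
$$D_h(\mu|g')\le\kappa\big(D_h(\mu'|g)+b\big)\le\kappa s.$$
Also $D_h(\nu''|f')\le\kappa s$, so Lemma 2.5 applies with $d=\kappa s$. Exchanging the players and replacing $F$ by $-F$ treats $I_2$. Hence
$$\tau(I_1+I_2)\le\tau Ld_n+2a\kappa\big(b^{1/k}s^{1-1/k}+\tau LJs\big)+8\tau G\,4^{-J}.$$

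Take $c_0=6a\kappa$. Then $\tau LJ\le1/c_0$, so the terms containing $L$ sum to at most $s/2$. The weighted AM–GM inequality gives
$$2a\kappa\, b^{1/k}s^{1-1/k}\le\tfrac12\big(s+(4a\kappa)^kb\big).$$
Since $4^{-J}\le1/(4N^2)$, we obtain
$$\tau(I_1+I_2)\le d_n+(4a\kappa)^kb+2\tau G/N^2 .$$

Insert this in (5), sum over $n$, and use $\Phi_0\le\Delta$ and $\Phi_N\ge0$. Jensen's inequality and a supremum over $(u,v)$ yield
$$\operatorname{NI}(\bar\nu^N,\bar\mu^N)\le\frac{\Delta}{N\tau}+(4a\kappa)^kMG^k\tau^{k-1}+\frac{2G}{N^2}.$$
The choice of $\tau$ gives the claim with $c_1=1+(4a\kappa)^k$. ∎

### A.2 Proof of Theorem 3.1

**Definition A.2 (Chains).** Consider $T$ rounds. In round $l$ we are shown at most $2T$ probability measures. We must choose $\phi_l\in C_b(\mathcal X)$ with $\|\phi_l\|_\infty\le1$ and zero integral against each of them. Given $\beta>0$, put
$$x_0\equiv1,\qquad x_l(\nu)=\langle\phi_l,\nu\rangle/\beta\quad(1\le l\le T),\qquad x_{T+1}\equiv0 .$$
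We say that $\mathcal C$ *carries $(T,\beta)$-chains* if some rule for choosing the $\phi_l$ always ensures the following:

1. $\sum_{l=0}^T|x_{l+1}(\nu)-x_l(\nu)|\le5$ for every $\nu\in\mathcal C$;
2. some $\nu^\star\in\mathcal C$ has $x_1(\nu^\star)=\dots=x_T(\nu^\star)=1$.

The inequality in property 1 holds for every sequence
$$(1,\dots,1,\theta,0,\dots,0),\qquad|\theta|\le2,\tag{6}$$
and hence on the closed convex hull of such sequences.

**Lemma A.3.** Suppose that $\mathcal C$ carries $(N+1,\beta)$-chains. For every deterministic first-order method with $N$ queries, there is an antisymmetric bilinear $F$ satisfying Assumption 2.2 for which the output has $\operatorname{NI}\ge G\beta/10$.

*Proof of Theorem 3.1.*

**Step 1: the geometry.** For $j\ge1$, let
$$\varepsilon_j=2^{-j},\qquad\beta_j=\varepsilon_j^{1-1/k},\qquad\eta_j=\varepsilon_j^{1/2}.$$
Partition $\mathcal X\setminus\{0\}$ into consecutive blocks $A_j$ with $|A_j|=8^{2^j}$. Put $w_j=\nu(A_j)/\beta_j$ and impose the moment constraint
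$$\mathcal C=\Big\{\nu\in\mathcal P(\mathcal X):\sum_jw_j\le1\Big\}.$$
This set is convex, and it is closed by Fatou's lemma. It is tight because $\nu(\bigcup_{i\ge j}A_i)\le\beta_j$. Hence it is narrowly compact.

Let $\rho_j$ be the conditional law of $\nu$ on $A_j$, and let $u_j$ be the uniform law on $A_j$. Put $W_j=1-\sum_{i<j}w_i$ and $p_j=w_j/W_j$. Writing $\operatorname{kl}$ for the relative entropy between Bernoulli laws, define
$$h(\nu)=\sum_{j\ge1}\Big[\varepsilon_jw_j\operatorname{KL}(\rho_j|u_j)+\eta_jW_j\operatorname{kl}(p_j|\tfrac12)\Big].$$
Terms with a zero prefactor are zero.

Each term is a relative entropy between finite measures that depend affinely on finitely many coordinates of $\nu$. It is nonnegative, convex and continuous. Thus $h$ is convex and lower semicontinuous, and
$$0\le h\le\log8+\log2\sum_j\eta_j<4.$$

**Step 2: the conjugate.** Since $h^*(f+c)=h^*(f)+c$, we may assume $f(0)=0$. Put
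$$V_j=\varepsilon_j\log\big\langle \exp(\beta_jf/\varepsilon_j),u_j\big\rangle,$$
so that $|V_j|\le\beta_j\|f\|_\infty$. Consider the recursion
$$U_j=\eta_j\log\frac{\exp(V_j/\eta_j)+\exp(U_{j+1}/\eta_j)}2 .\tag{7}$$
Let $U_j^J$, $j\le J+1$, solve it with $U^J_{J+1}=0$.

The right-hand side of (7) lies between $V_j$ and $U_{j+1}$ and is 1-Lipschitz in $U_{j+1}$. Therefore
$$|U_j^J|\le\beta_j\|f\|_\infty,\qquad|U_j^{J'}-U_j^J|\le\beta_{J+1}\|f\|_\infty\quad(J'\ge J).$$
The limits $U_j=\lim_JU_j^J$ thus exist uniformly for bounded $f$. They satisfy (7) and tend to zero as $j\to\infty$.

Define $\rho_j^f\propto \exp(\beta_jf/\varepsilon_j)u_j$ and
$$p_j^f=\frac{\exp(V_j/\eta_j)}{\exp(V_j/\eta_j)+\exp(U_{j+1}/\eta_j)}.$$
The Gibbs identities are
$$\begin{aligned}
\beta_j\langle f,\rho_j\rangle-\varepsilon_j\operatorname{KL}(\rho_j|u_j)&=V_j-\varepsilon_j\operatorname{KL}(\rho_j|\rho_j^f),\\
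w_jV_j-\eta_jW_j\operatorname{kl}(p_j|\tfrac12)&=W_jU_j-W_{j+1}U_{j+1}-\eta_jW_j\operatorname{kl}(p_j|p_j^f).
\end{aligned}$$
Multiply the first by $w_j$, substitute into the second, and sum over $j$. This gives
$$\langle f,\nu\rangle-h(\nu)=U_1-\sum_j\Big[\varepsilon_jw_j\operatorname{KL}(\rho_j|\rho_j^f)+\eta_jW_j\operatorname{kl}(p_j|p_j^f)\Big].\tag{8}$$
The series vanishes at the feasible measure with $\rho_j=\rho_j^f$ and $w_j=p_j^f\prod_{i<j}(1-p_i^f)$. Hence this measure is $Q(f)$, we have $h^*(f)=U_1$, and the series equals $D_h(\nu|f)$.

Each term of the series is smooth near $Q(f)$ in the finitely many coordinates it involves, and has an interior minimum equal to zero there. At $(1-t)Q(f)+t\nu$ it is therefore $o(t)$. By convexity, it is also at most $t$ times its value at $\nu$. Dominated convergence shows that the geometry is regular.

**Step 3: the order.** Replace $f$ by $f+te$, where $e(0)=0$ and $\|e\|_\infty\le1$, and differentiate in $t$. The $r$-th cumulant of a random variable in $[-1,1]$ is bounded in absolute value by a constant $\gamma_r$. Consequently
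$$|V_j^{(r)}|\le\gamma_r\,\varepsilon_j(\beta_j/\varepsilon_j)^r=\gamma_r\,\varepsilon_j^{1-r/k}.$$
We prove by induction on $r=1,\dots,k$ that
$$|(U_j^J)^{(r)}|\le B_r\,\varepsilon_j^{1-r/k},\tag{9}$$
with $B_r$ independent of $j,J,f,e$ and $t$.

Omit the superscript $J$ and write (7) as $U_j=U_{j+1}+\eta_j\sigma(Y_j/\eta_j)$, where
$$Y_j=V_j-U_{j+1},\qquad\sigma(y)=\log\frac{1+\exp y}2.$$
All derivatives of $\sigma$ of positive order are bounded, and $0<\sigma'<1$. Faà di Bruno's formula gives
$$U_j^{(r)}=\sigma'\,V_j^{(r)}+(1-\sigma')\,U_{j+1}^{(r)}+\sum_{|P|\ge2}\eta_j^{1-|P|}\sigma^{(|P|)}\prod_{S\in P}Y_j^{(|S|)},$$
where $P$ ranges over partitions of $\{1,\dots,r\}$.

The last sum is empty for $r=1$. Otherwise every block $S$ has size less than $r$. By induction, the term indexed by $P$ is bounded by a constant times
$$\eta_j^{1-|P|}\varepsilon_j^{|P|-r/k}\le\varepsilon_j^{1/2}\,\varepsilon_j^{1-r/k}.$$
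Because $r\le k$, the sequence $\varepsilon_j^{1-r/k}$ is nonincreasing. The numbers $z_j=\sup_t|U_j^{(r)}|/\varepsilon_j^{1-r/k}$ therefore satisfy
$$z_j\le\max\{\gamma_r,z_{j+1}\}+K_r2^{-j/2},\qquad z_{J+1}=0,$$
for a constant $K_r$. So $z_j\le\gamma_r+K_r\sum_{i\ge1}2^{-i/2}$, which proves (9).

By the Arzelà–Ascoli theorem, the limit $t\mapsto h^*(f+te)$ is $C^{k-1}$ with a $B_k$-Lipschitz $(k-1)$-th derivative. For a general direction $e$, subtracting $e(0)$ at most doubles the norm and changes the function by a linear term. Thus the geometry has order $k$ with $M=2^kB_k$. Strong convexity follows from Lemma A.1.

**Step 4: chains.** We show that $\mathcal C$ carries $(T,\beta_j)$-chains whenever $T\le2^j$. Start with $S_0=A_j$. In round $l$, consider the functions with values in $[-1,1]$ that vanish outside $S_{l-1}$ and annihilate the given measures. They form a nonempty symmetric polytope.

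An extreme point of this polytope has at most $2T$ coordinates in $S_{l-1}$ different from $\pm1$. Otherwise the linear constraints would allow a two-sided perturbation on those coordinates. After a change of sign, we obtain $\phi_l$ such that $S_l=\{\phi_l=1\}$ satisfies
$$|S_l|\ge(|S_{l-1}|-2T)/2.$$
Equivalently, $|S_l|+2T\ge(|S_{l-1}|+2T)/2$. Hence $|S_T|\ge4^T-2T>0$.

For each $y\in A_j$, the sequence $(1,\phi_1(y),\dots,\phi_T(y),0)$ has the form (6). Since $w_j\le1$, the sequence $(x_l(\nu))_{l=0}^{T+1}$ is a convex combination of these sequences and $(1,0,\dots,0)$. This proves property 1. For property 2, put mass $\beta_j$ at a point of $S_T$ and the remaining mass at $0$.

Finally, take $T=N+1$ and the least $j$ with $2^j\ge T$. Then $2^j\le2N$, so $\beta_j\ge\frac12N^{-(1-1/k)}$. Lemma A.3 completes the proof. ∎

### A.3 Proof of Proposition 3.2

Let $T=N+1$ and $\mathcal X=\{0\}\sqcup A$ with $|A|=8^T$. Set
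$$\varepsilon=\frac{\Delta}{2T\log8},\qquad\beta=\min\{1,(M\varepsilon^{k-1}/\gamma_k)^{1/k}\}.$$
Take $\mathcal C=\{\nu:\nu(A)=\beta\}$ and $h(\nu)=\varepsilon\operatorname{KL}(\rho|u)$, where $\rho$ is the conditional law on $A$ and $u$ is uniform. Then $0\le h\le\Delta/2$, and
$$h^*(f)=(1-\beta)f(0)+\varepsilon\log\langle \exp(\beta f/\varepsilon),u\rangle.$$
Its $k$-th derivative in a unit direction is bounded by $\gamma_k\beta^k\varepsilon^{1-k}\le M$. The argument of Step 4 shows that $\mathcal C$ carries $(T,\beta)$-chains, and Lemma A.3 gives the claim. ∎

### A.4 Proof of Theorem 3.4

**Step 1: the feasible set.** For $j\ge1$, let $\mathcal T_j$ be a complete rooted tree of depth $2^j$ in which each internal vertex has $5^{2^{j+1}}+1$ children. Let $\mathcal V$ be the countable set of non-root vertices of these disjoint trees. Write $v\preceq y$ if $v\in\mathcal V$ lies on the path from the root to $y$, with $v=y$ allowed.

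Let $\mathcal X$ be the Smith–Volterra–Cantor set. With its normalized Lebesgue measure $\pi$, it is homeomorphic to $\{-1,1\}^{\mathcal V}$ with the uniform product measure. Denote the coordinates by $\xi_v$.

Put $s_j=2^{-j/2}/8$. For $y\in\mathcal T_j$, let $Z_y=s_j\sum_{v\preceq y}\xi_v$. For $v\in\mathcal V$, let $E_v$ be the event that $|Z_y|\le\frac14$ at all strict ancestors $y$ of $v$. Kolmogorov's maximal inequality gives
$$\pi(E_v)\ge1-16\cdot2^js_j^2=\tfrac34.$$

The continuous functions $\zeta_v=\xi_v\mathbf 1_{E_v}$ have mean zero. They are also orthogonal in $L^2(\pi)$. Indeed, for $v\ne w$ we may assume $v\not\preceq w$, and then $\xi_v$ is independent of $\mathbf 1_{E_v}\zeta_w$.

For $y\in\mathcal T_j$, define
$$\nu_y=\Big(1+s_j\sum_{v\preceq y}\zeta_v\Big)\pi .$$
The term added to $1$ is the walk $Z$ stopped on leaving $[-\frac14,\frac14]$, so its absolute value is at most $\frac14+s_j\le\frac12$. Let $\mathcal C$ be the narrowly closed convex hull of all the $\nu_y$. It is compact, contains $\pi$ (take $y$ to be a root), and satisfies the stated density bounds.

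The functions $e_v=\zeta_v/\pi(E_v)$ satisfy, for $v\in\mathcal T_j\cap\mathcal V$ and every vertex $y$,
$$\|e_v\|_\infty\le\tfrac43,\qquad\langle e_v,\nu_y\rangle=s_j\mathbf 1_{\{v\preceq y\}}.\tag{10}$$

**Step 2: chains.** We show that $\mathcal C$ carries $(T,s_j/4)$-chains for $T\le2^j$. We construct a path $y_0,\dots,y_T$ from the root of $\mathcal T_j$.

In round $l$, associate to each child $v$ of $y_{l-1}$ the vector $c_v$ of integrals of $e_v$ against the given measures. Let $K$ be the absolutely convex hull of these vectors. It is the unit ball of a norm on a space of dimension at most $2T$.

Choose a maximal set $\mathcal N$ of children whose vectors have pairwise distances greater than $\frac12$ in this norm. Comparing volumes gives $|\mathcal N|\le5^{2T}$. If $K'$ is the absolutely convex hull of $\{c_v:v\in\mathcal N\}$, maximality gives $K\subseteq K'+\frac12K$. Comparing support functions yields $K\subseteq2K'$.

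There is a child $y_l\notin\mathcal N$. For it we can write
$$c_{y_l}=\sum_{v\in\mathcal N}\theta_vc_v,\qquad\sum_{v\in\mathcal N}|\theta_v|\le2.$$
Set
$$\phi_l=\tfrac14\Big(e_{y_l}-\sum_{v\in\mathcal N}\theta_ve_v\Big).$$
This function annihilates the given measures, and $\|\phi_l\|_\infty\le1$ by (10). With $\beta=s_j/4$,
$$x_l(\nu_y)=\mathbf 1_{\{y_l\preceq y\}}-\sum_{v\in\mathcal N}\theta_v\mathbf 1_{\{v\preceq y\}}.$$

For any vertex $y$, this equals $1$ as long as $y_l\preceq y$. It lies in $[-2,2]$ at the first index where that fails, and it vanishes afterwards. The sequence therefore has the form (6), and property 1 extends to $\mathcal C$ by convexity and continuity. Property 2 holds with $\nu^\star=\nu_{y_T}$.

Take $T=N+1\le2^j\le2N$. Lemma A.3 gives
$$\operatorname{NI}\ge \frac{G}{320\sqrt{2N}}\ge \frac{G}{500\sqrt N}.\qquad∎$$

## B Proofs of additional results

### B.1 Proof of Lemma A.1

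Let $q(t)=\frac{d^2}{dt^2}h^*(f+te)\ge0$, defined almost everywhere when $k=2$, and put $m=M\|e\|_\infty^k$. Taylor's formula gives
$$\psi_f(te)=\int_0^t(t-s)q(s)\,ds,\qquad D_h(Q(f+e)|f)=\int_0^1s\,q(s)\,ds .$$
Both (2) and (3) therefore follow from
$$q\le\kappa\big(\psi_f(e)+m\big)\quad\text{a.e. on }[0,1].\tag{11}$$

For $k=2$ we have $q\le m$, so (11) holds with $\kappa=1$. For $k\ge3$, let $P$ be the Taylor polynomial of $q$ at $0$ of degree $k-3$. Then $|q-P|\le m$ on $[0,1]$. Equivalence of norms on polynomials of this degree gives a constant $b_k$ with
$$\max_{[0,1]}|P|\le b_k\int_0^1(1-s)|P(s)|\,ds\le b_k\big(\psi_f(e)+m\big).$$
The second inequality uses $q\ge0$. Hence (11) holds with $\kappa=1+b_k$.

By (1), $\psi_f(e)\le2\|e\|_\infty$. Thus (11) bounds the second derivative of $h^*$ in every unit direction by $M_2=\kappa(2+M)$. Let $\nu_\theta=(1-\theta)\nu+\theta\nu'$. Add the Fenchel–Young inequalities for $\nu$ at $f-\theta e$ and for $\nu'$ at $f+(1-\theta)e$, with weights $1-\theta$ and $\theta$. This gives
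$$(1-\theta)h(\nu)+\theta h(\nu')\ge\langle f,\nu_\theta\rangle-h^*(f)+\theta(1-\theta)\Big(\langle e,\nu'-\nu\rangle-\frac{M_2}2\|e\|_\infty^2\Big).$$
By the Fenchel–Moreau theorem, the supremum of the right-hand side over $f$ and $e$ is
$$h(\nu_\theta)+\theta(1-\theta)\frac{\|\nu'-\nu\|^2}{2M_2}.$$
This is strong convexity. ∎

### B.2 Proof of Lemma 2.5

**Lemma B.1 (Approximate dilation).** In a geometry of order $k$, let $D_h(\nu|f)\le d$ with $d>0$, and let $\lambda\ge1$. Put $R=9\kappa\lambda^2d$ and $r=M^{1/k}R^{1-1/k}$. Then some $\nu'\in\mathcal C$ satisfies
$$D_h(\nu'|f)\le R,\qquad\big\|\nu'-Q(f)-\lambda(\nu-Q(f))\big\|\le r .$$

*Proof.* Put $u=\nu-Q(f)$ and
$$K=\{\nu'-Q(f):\nu'\in\mathcal C,\ D_h(\nu'|f)\le R\}.$$
In the topology induced by $C_b(\mathcal X)$, the set $K$ is convex and compact, and it contains $0$. The ball $B=\{m:\|m\|\le r\}$ is convex and closed in the same topology. Hence $K+B$ is convex and closed.

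Suppose that $\lambda u\notin K+B$. The Hahn–Banach theorem gives a nonzero $e\in C_b(\mathcal X)$ which, after scaling, satisfies
$$\langle e,\lambda u\rangle>\max_{m\in K}\langle e,m\rangle+r\|e\|_\infty=R.\tag{12}$$
In particular, $\langle e,\cdot\rangle\le R$ on $K$, and $M\|e\|_\infty^k\le M(R/r)^k=R$.

We claim that $\psi_f(e)\le R$. Let $\nu'\in\mathcal C$ and $D=D_h(\nu'|f)$. If $D\le R$, the expression maximized in (1) is at most $R$. If $D>R$, convexity gives $(R/D)(\nu'-Q(f))\in K$. Then $\langle e,\nu'-Q(f)\rangle\le D$, and that expression is nonpositive. This proves the claim.

Now take $t=1/(3\kappa\lambda)$. By (1) and (2),
$$t\langle e,u\rangle\le d+\psi_f(te)\le d+2\kappa t^2R.$$
Multiplying by $\lambda/t$ gives $\langle e,\lambda u\rangle\le3\kappa\lambda^2d+\frac23R=R$, which contradicts (12). ∎

*Proof of Lemma 2.5.* Write
$$\Gamma(\nu',\mu')=F(\nu',\mu')-F(\nu',\bar\mu)-F(\bar\nu,\mu')+F(\bar\nu,\bar\mu).$$
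Assumptions 2.1 and 2.2 make $F$ $G$-Lipschitz in each variable for $\|\cdot\|$, so $|\Gamma|\le4G$. Moreover,
$$\Gamma(\nu',\mu')=\langle\partial_1F(\bar\nu,\mu')-\partial_1F(\bar\nu,\bar\mu),\nu'-\bar\nu\rangle+D_{F(\cdot,\mu')}(\nu',\bar\nu)-D_{F(\cdot,\bar\mu)}(\nu',\bar\nu).\tag{13}$$
The test function in (13) has norm at most $2G$. Both divergences lie in $[0,LD_h(\nu'|f)]$.

Put $R_j=9\kappa4^jd$ and $r_j=M^{1/k}R_j^{1-1/k}$. Set $\nu_0=\nu$ and $\mu_0=\mu$. For $j\ge1$, let $\nu_j$ and $\mu_j$ be their approximate dilations by $2^j$ from Lemma B.1. Then
$$\|(\nu_{j+1}-\bar\nu)-2(\nu_j-\bar\nu)\|\le r_{j+1}+2r_j\le6r_j .$$
By (13), for every $\mu'\in\mathcal C$,
$$|\Gamma(\nu_{j+1},\mu')-2\Gamma(\nu_j,\mu')|\le12Gr_j+6LR_j .$$
The same estimate holds in the second variable. Combining the two gives
$$|\Gamma(\nu_{j+1},\mu_{j+1})-4\Gamma(\nu_j,\mu_j)|\le36Gr_j+18LR_j .$$

Divide by $4^{j+1}$ and sum over $0\le j<J$. Since $4^{-j}R_j=R_0$ and $4^{-j}r_j=4^{-j/k}r_0$,
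$$|\Gamma(\nu,\mu)|\le4^{1-J}G+\frac{9Gr_0}{1-4^{-1/k}}+\frac92LJR_0 .$$
Finally, $1-4^{-1/k}\ge1/k$ for $k\ge2$, so the lemma holds with $a=81k\kappa$. ∎

### B.3 Proof of Lemma A.3

Let $T=N+1$. For functions $\phi_1,\dots,\phi_T$ produced by the rule in Definition A.2, put
$$F(\nu,\mu)=\frac{G\beta}{20}\sum_{l=0}^{T-1}\big(x_l(\nu)x_{l+1}(\mu)-x_{l+1}(\nu)x_l(\mu)\big).$$
Since $x_0(\nu)=\langle1,\nu\rangle$, this payoff is bilinear, with a bounded, continuous, antisymmetric kernel. Up to an additive constant,
$$\partial_1F(\nu,\mu)=\frac G{20}\sum_{l=1}^T\big(x_{l+1}(\mu)-x_{l-1}(\mu)\big)\phi_l,\tag{14}$$
and $\partial_2F(\nu,\mu)=-\partial_1F(\mu,\nu)$.

By property 1, the function (14) has norm at most $G/2$ for $\mu\in\mathcal C$. If it is centered, as in the convention of [10], its norm is at most $G$. So Assumption 2.2 holds.

We now choose the functions while running the method. When it submits its $t$-th query $(\nu^t,\mu^t)$, we play round $t$ against all $2t$ measures queried so far. Every later function will also annihilate these measures. Consequently
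$$x_l(\nu^t)=x_l(\mu^t)=0\qquad\text{for all }l\ge t.$$
At this query, only the terms $l\le t$ of (14) survive. The value of $F$, both flat derivatives and their centering constants are thus determined by $\phi_1,\dots,\phi_t$. We return them, and they are correct for every continuation of the construction.

After $N$ queries, we treat the output $(\hat\nu,\hat\mu)$ as query $T$, so that $x_T(\hat\nu)=x_T(\hat\mu)=0$. This fixes $F$. The method is deterministic, so it produces the same queries and output when run on $F$. By property 2,
$$F(\hat\nu,\nu^\star)=\frac{G\beta}{20}\sum_{l=0}^{T-1}\big(x_l(\hat\nu)-x_{l+1}(\hat\nu)\big)=\frac{G\beta}{20}.$$
The same computation and antisymmetry give $F(\nu^\star,\hat\mu)=-G\beta/20$. Therefore $\operatorname{NI}(\hat\nu,\hat\mu)\ge G\beta/10$. ∎
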